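\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ul}{\underline}
\newcommand{\g}{\mathbf g}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\allowdisplaybreaks

\title{Bulk eigenstate thermalization for all vertex observables\\ of sparse Erd\H{o}s-R\'enyi graphs}
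\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the normalized adjacency matrix $A$ of $\mathcal G(N,p)$, with $(\log N)^{C_0}\le Np\le N^{1-\tau}$. We prove that with high probability its bulk eigenvectors satisfy the eigenstate thermalization hypothesis in mean square, with error $N^{-1/2+\epsilon}$, simultaneously for all diagonal observables. The observable may thus depend on the graph in any way, and the exponent $1/2$ is optimal. In particular, on any set containing a fixed fraction of the vertices, at most $N^\epsilon$ bulk eigenvectors fail to equidistribute. By duality, we obtain a mean-square law for the diagonal of $f(A)$ that holds for all functions $f$ supported in the bulk at once. For diagonal observables that are polynomials of degree at most $\log N$ in the entries of $A$, we obtain the same rate, in expectation, for the worst pair of bulk eigenvectors.
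\end{abstract}

\section{Introduction}

Throughout, $\tau>0$ is a small constant and $C_0$ is a large absolute constant. We work with the following model.

\begin{definition}[Sparse graph]
Let $(\log N)^{C_0}\le Np\le N^{1-\tau}$, and let $\mathcal A$ be a symmetric $N\times N$ matrix whose entries $\mathcal A_{ij}$, $i\le j$, are independent Bernoulli variables with mean $p$. Put
\[
q:=\sqrt{Np(1-p)}\,,\qquad A:=\mathcal A/q\,,\qquad G(z):=(A-z)^{-1}\,.
\]
Let $(u_\alpha)$ be a real orthonormal eigenbasis of $A$, with eigenvalues $(\lambda_\alpha)$. The set of bulk indices is $\mathcal I:=\{\alpha:|\lambda_\alpha|\le2-\tau\}$.
\end{definition}

The array $(u_\alpha(i)^2)$ can be summed in two directions. Summing over $\alpha$ against a test function gives $f(A)_{ii}$. These entries are well understood for Wigner matrices, see e.g.\ \cite{ORS}. Chu \cite{Chu} studied them for $Np\ge N^\tau$, with $f$ smooth on a global or mesoscopic scale, and identified two contributions to the variance. They have orders
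\begin{equation}\label{two}
\frac1N\int f^2\varrho_{sc}\qquad\text{and}\qquad\frac1{q^2}\Big(\int f(x)(1-x^2)\varrho_{sc}(x)\,\dd x\Big)^2,
\end{equation}
where $\varrho_{sc}$ is the semicircle density. The first is already present for the GOE. The second reflects the degree of the vertex $i$. This suggests that the whole array is the sum of a profile that varies slowly with the energy and of pure noise. We prove this in operator norm.

Summing over $i$ instead gives $\langle u_\alpha,bu_\alpha\rangle$, where $b$ is a real diagonal matrix. We call such a matrix an \emph{observable}, and write $\|b\|_2^2:=N^{-1}\sum_ib_{ii}^2$. The eigenstate thermalization hypothesis (ETH) \cite{FP,Deu,Sre} predicts that $\langle u_\alpha,bu_\beta\rangle$ equals $\delta_{\alpha\beta}$ times a microcanonical average, up to an error of order $N^{-1/2}$. There are two kinds of rigorous results.

The first kind concerns an observable that is \emph{independent} of the matrix. Following \cite{BY}, the optimal rate for Wigner matrices was obtained in \cite{CES}. For Erd\H{o}s-R\'enyi graphs see \cite{BHY} and \cite[Theorem 2.9]{HKM}. The recent preprint \cite{Rel} gives the optimal rate in the bulk for all deterministic matrices $b$ when $C(\log N)^2\le Np\le N^{1-\tau}$. The arguments of \cite{HKM,Rel} rest on invariance under relabelling of the vertices. They do not apply to the degree function, or to the indicator of a ball or of a sparse cut.

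The second kind consists of the quantum ergodicity and mixing theorems for graphs of bounded degree \cite{ALM,AS,BLS}. In \cite{ALM,AS} the observable is an arbitrary bounded function on the graph, so it may carry geometric information. However, the mean-square error is only shown to be $o(1)$, with a rate that is at best logarithmic in $N$.

We obtain the optimal rate for arbitrary observables. Define the microcanonical average over about $\sqrt N$ eigenvalues near $E$ by
\[
\langle b\rangle_E:=\sum_ib_{ii}\,\pi_i(E)\,,\qquad\pi_i(E):=\frac{\im G_{ii}(E+\ii N^{-1/2})}{\im\Tr G(E+\ii N^{-1/2})}\,,
\]
in analogy with the weights of \cite{AS}, and put
\[
\mathcal E_{\alpha\beta}(b):=\langle u_\alpha,bu_\beta\rangle-\delta_{\alpha\beta}\langle b\rangle_{\lambda_\alpha}\,.
\]

\begin{theorem}[ETH for all observables]\label{thm:1}
Fix $\epsilon,D>0$. For large $N$, with probability at least $1-N^{-D}$, we have
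\begin{equation}\label{main}
\sum_{\substack{\alpha,\beta\in\mathcal I\\|\lambda_\beta-\lambda_\alpha-\omega|\le1/N}}|\mathcal E_{\alpha\beta}(b)|^2\le N^\epsilon\|b\|_2^2
\end{equation}
simultaneously for all observables $b$ and all $\omega\in\R$.
\end{theorem}

For $\omega=0$ the sum contains all the diagonal terms, so the bulk quantum variance $N^{-1}\sum_{\alpha\in\mathcal I}|\mathcal E_{\alpha\alpha}(b)|^2$ is at most $N^{-1+\epsilon}\|b\|_2^2$.

\begin{corollary}\label{cor}
Fix $\epsilon,D>0$. For large $N$, the following hold with probability at least $1-N^{-D}$.
\begin{enumerate}
\item[(i)] For every function $f:\R\to\mathbb C$ that vanishes outside $[-2+\tau,2-\tau]$,
\[
\frac1N\sum_i\Big|f(A)_{ii}-\sum_\alpha f(\lambda_\alpha)\pi_i(\lambda_\alpha)\Big|^2\le N^{-1+\epsilon}\cdot\frac1N\sum_\alpha|f(\lambda_\alpha)|^2\,.
\]
\item[(ii)] For every nonempty set $S$ of vertices, all but at most $N^{1+\epsilon}/|S|$ indices $\alpha\in\mathcal I$ satisfy
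\[
\Big|\sum_{i\in S}u_\alpha(i)^2-\frac{|S|}N\Big|\le\frac1{\log N}\,\frac{|S|}N\,.
\]
\end{enumerate}
\end{corollary}

Part (i) says that once the profile $\pi_i$ is subtracted, only the first term of \eqref{two} remains, up to the factor $N^\epsilon$. No regularity of $f$ is needed, and $f$ may depend on $A$.

For observables such as degrees, triangle counts or walk counts, there are no exceptional eigenvectors in the bulk.

\begin{theorem}[Individual eigenvectors]\label{thm:2}
Fix $\epsilon>0$. Let $b$ be an observable whose entries are polynomials of degree at most $\log N$ in the entries of $\mathcal A$, with deterministic coefficients. Then for large $N$,
\[
\E\max_{\alpha,\beta\in\mathcal I}|\mathcal E_{\alpha\beta}(b)|\le N^{-1/2+\epsilon}\big(\E\|b\|_2^2\big)^{1/2}\,.
\]
\end{theorem}

\begin{remark}
(i) The bound \eqref{main} is sharp up to $N^\epsilon$, and a single term can attain it. Indeed, by the local law, $\sum_i\sum_{\alpha\ne\beta\in\mathcal I}u_\alpha(i)^2u_\beta(i)^2\ge cN$ with high probability. Hence for some $\alpha\neq\beta$ the observable $b_{ii}=u_\alpha(i)u_\beta(i)$ has $\mathcal E_{\alpha\beta}(b)^2\ge c\|b\|_2^2$. In particular, Theorem \ref{thm:2} needs some restriction on $b$.

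(ii) Unlike for deterministic observables, $\langle b\rangle_E$ cannot be replaced by $N^{-1}\Tr b$. Otherwise Corollary \ref{cor}(i) would hold with $\pi_i=1/N$, which contradicts the presence of the second term of \eqref{two}.

(iii) We do not treat the spectral edges or non-diagonal observables, and we have not optimized $C_0$.
\end{remark}

In the proof, we add edges to the graph one at a time and move the spectral parameter along a characteristic. Characteristics are a standard tool for local laws and for ETH, see e.g.\ \cite{vSW,CEH}, and a Bernoulli flow for Erd\H{o}s-R\'enyi graphs was introduced by Henheik and Knowles \cite{HK}. A union bound over $b$ is not available. We therefore regard each resolvent expression as a linear operator or a quadratic form on the space of observables, and estimate its norm by a matrix martingale inequality \cite{Oli,Tro}.

The main obstacle is that $b$ may be correlated with the endpoints of the edges added last. This effect is much larger than $N^{-1/2}$. It disappears when we condition on the final graph, which does not record the order of arrival of its edges. To exploit this, we split each jump of $G$ into two parts, and compensate one forward in time and the other backward, in the spirit of \cite{LZ}. No expansion in powers of $1/q$ is required, which is why polylogarithmic degrees can be reached.

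\section{Preliminaries}

Fix $\epsilon\in(0,1/10)$ and put
\[
\ell:=\log N\,,\qquad\delta:=\ell^{-C_1}\,,\qquad h:=\delta/\ell\,.
\]
The constants in $C$, $O(\cdot)$ and $\asymp$ may depend on $\tau$ and $\epsilon$. We write $X\lesssim Y$ if $X\le\ell^{C'}Y$ for large $N$, where $C'$ is an absolute constant \emph{that does not depend on $C_1$}. We choose $C_1$ much larger than the finitely many exponents $C'$ that occur, and then choose $C_0$. In particular, $q\ge\delta^{-3}$. An event holds \emph{with high probability} if, for every fixed $D$, it has probability at least $1-N^{-D}$ for large $N$.

For a matrix $X$, put $\ul X:=N^{-1}\Tr X$ and $\|X\|_2^2:=\ul{XX^*}$. The operator norm satisfies $\|X\|\le\sqrt N\|X\|_2$. The Euclidean norm is $|\cdot|$, the coordinate vectors are $e_i$, and $\one:=\sum_ie_i$. Let $m$ be the Stieltjes transform of $\varrho_{sc}$. On the domain
\[
\mathbf S:=\{E+\ii\eta:|E|\le2-\tau/4,\ N^{-1+\epsilon}\le\eta\le1/2\}
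\]
we have $|m|\le1$, $|m'|\le C$ and $\im m\asymp|1-m^2|\asymp1$.

\begin{theorem}[Local law]\label{thm:ll}
With high probability, $\max_{i,j}|G_{ij}(z)-\delta_{ij}m(z)|\le C\delta$ for all $z\in\mathbf S$.
\end{theorem}

For $Np\le N^{\epsilon/4}$ this follows from \cite[Theorem 2.2]{HKM}, with moment parameter of order $\ell^2$. For larger $Np$ it follows from \cite[Theorem 2.9]{EKYY}. We shall also use the Ward identity $\sum_j|G_{ij}|^2=\im G_{ii}/\eta$.

With high probability, all degrees are $Np+O(\ell q)$. Then $A\one=\mu\one+\mathbf v$ with $\mu:=Np/q\asymp q$, and so
\begin{equation}\label{G1}
G\one=\frac{\one-G\mathbf v}{\mu-z}\,,\qquad|\mathbf v|\le C\ell\sqrt N\,.
\end{equation}
The next lemma shows that the errors caused by sparsity vary slowly with the energy.

\begin{lemma}\label{lem:reg}
With high probability, for all $z,w\in\mathbf S$ with $\im z=\im w=\eta$ and $|z-w|\le C\delta$,
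\[
\max_{i,j}|G_{ij}(z)-G_{ij}(w)|\le C|z-w|+\ell^{C'}(N\eta)^{-1/2}\,.
\]
\end{lemma}

\begin{proof}
By a net argument we may fix $z$ and $w$. Write $[X]:=X(z)-X(w)$, $\Lambda:=\max_{i,j}|[G_{ij}]|$ and $\psi:=(N\eta)^{-1/2}$. The Green function of the minor without the vertex $i$ is $G^{(i)}_{kl}=G_{kl}-G_{ki}G_{il}/G_{ii}$. By Theorem \ref{thm:ll} and the Ward identity,
\[
|[G^{(i)}_{kl}]|\le C\Lambda\,,\qquad\frac1N\sum_l|G^{(i)}_{kl}|^2\le C\psi^2\,,\qquad\frac1N\Tr G^{(i)}=\ul G+O(\psi^2)\,.
\]
Write the $i$-th column of $A$, without its diagonal entry, as $\xi+\mathbf a$, where $\mathbf a=(p/q)\one$ is its mean. Applying \eqref{G1} to the minor gives $|(G^{(i)}\mathbf a)_k|+|\mathbf a^*G^{(i)}\mathbf a|\lesssim\psi$. By \cite[Propositions 3.1, 3.2 and 3.5]{HKM}, for coefficients $x_k$ and $x_{kl}=x_{lk}$ independent of $\xi$, we have with high probability
\begin{gather*}
\Big|\sum_k\xi_kx_k\Big|\lesssim\Big(\frac1N\sum_k|x_k|^2\Big)^{1/2}+\frac{\max|x_k|}q\,,\qquad\Big|\sum_k\Big(\xi_k^2-\frac1N\Big)x_k\Big|\lesssim\frac{\max|x_k|}q\,,\\
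\Big|\sum_{k\ne l}\xi_kx_{kl}\xi_l\Big|\lesssim\max_k\Big(\frac1N\sum_l|x_{kl}|^2\Big)^{1/2}+\frac{\max|x_{kl}|}q\,.
\end{gather*}
We take the difference between $z$ and $w$ in the Schur formulas
\[
G_{ij}/G_{ii}=-(\xi+\mathbf a)^*G^{(i)}e_j\quad(j\neq i)\,,\qquad1/G_{ii}=A_{ii}-z-(\xi+\mathbf a)^*G^{(i)}(\xi+\mathbf a)\,,
\]
and apply these bounds to $[G^{(i)}]$. For some $\mathcal R\lesssim\psi+\Lambda/q$, we get
\[
[G_{ij}/G_{ii}]=O(\mathcal R)\,,\qquad[G_{ii}]=G_{ii}(z)G_{ii}(w)\big(z-w+[\ul G]\big)+O(\mathcal R)\,.
\]
Averaging over $i$ and using $|1-m^2|\asymp1$ gives $[\ul G]=O(|z-w|+\mathcal R)$. Hence $\Lambda\le C|z-w|+C\mathcal R$, and the term containing $\Lambda/q$ is absorbed on the left.
\end{proof}

We need the following form of the matrix Freedman inequality \cite{Oli,Tro}.

\begin{lemma}\label{lem:fr}
Let $Z_s$ be the compensated sum of predictable jumps $D_a$, of finitely many types $a$, that occur at bounded predictable rates $r_a$. The $D_a$ are operators between Euclidean spaces of dimension $O(N)$. Suppose that $\|D_a\|\le B$, and that
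\[
\Big\|\sum_ar_aD_a^*D_a\Big\|\le\sigma(s)\,,\qqu\quad\Big\|\sum_ar_aD_aD_a^*\Big\|\le\sigma(s)\,,
\]
where $B$ and $\sigma$ are deterministic. Then $\sup_s\|Z_s\|\le\ell^3\big(B+(\int\sigma)^{1/2}\big)$ with probability at least $1-e^{-\ell^2}$.
\end{lemma}

\begin{proof}
Pass to the Hermitian dilation, and let $1/\vartheta:=B+(\int\sigma)^{1/2}$. By the Golden-Thompson inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp(-\vartheta^2\int^s\sigma)\Tr e^{\vartheta Z_s}$ is a supermartingale. Apply the maximal inequality.
\end{proof}

\paragraph{The graph process.}
Put $r:=q^2/N$, and define $p_t$ for $t\in[0,\delta]$ by $1-p_t=(1-p)e^{r(\delta-t)}$. Start from a graph with edge probability $p_0$, and insert each absent pair $a=\{k,l\}$ independently at rate $r$. Loops $k=l$ are included. Let $\mathcal A_t$ be the adjacency matrix at time $t$, let $A_t:=\mathcal A_t/q$, and let $G_t$ be its Green function. The edge probability at time $t$ is $p_t=p(1+O(\delta))$, and we identify $A$ with $A_\delta$.

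Call an edge \emph{new} if it is absent at time $0$. Given $A_0$, the time-reversed process deletes each new edge independently at rate $\hat r_t:=r/(e^{rt}-1)$.

We call a time $t\in[h,\delta]$ \emph{good} if the following hold.
\begin{itemize}
\item The estimates of Theorem \ref{thm:ll} and Lemma \ref{lem:reg} hold for $G_t$.
\item All degrees are $Np_t+O(\ell q)$, so that \eqref{G1} holds with $\mu=Np_t/q$.
\item Every vertex meets $(1+O(\delta))q^2/\hat r_t$ new edges.
\end{itemize}
Each fixed time is good with high probability. The first item follows by rescaling $A_t$ by a factor $1+O(\delta)$, since both estimates also hold on a slightly larger domain. The other two are Chernoff bounds: the mean number of new edges at a vertex is $(1-p_t)q^2/\hat r_t\ge q^2h/2$.

On a grid of mesh $N^{-D-10}$, no cell contains two jumps, except with probability $O(N^{-D})$. Every $A_t$ then equals its value at a neighbouring grid point. Thus all $t\in[h,\delta]$ are good with high probability.

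Let $\Delta_a:=e_ke_l^*+e_le_k^*$ if $k\ne l$, and $\Delta_a:=e_ke_k^*$ if $k=l$. Inserting $a$ at a good time changes $G$ to
\begin{equation}\label{T}
G'=G-GT_aG\,,\qquad T_a=\frac{\Delta_a}q\Big(1+\frac{G\Delta_a}q\Big)^{-1}=\frac{\Delta_a}q-\frac{\Delta_aG\Delta_a}{q^2}+O(q^{-3})\,.
\end{equation}
The matrix $T_a$ is supported on $a\times a$, and depends only on the entries of $G$ in that block. For any matrix $X$ we have
\begin{equation}\label{iso}
\frac r{q^2}\sum_a|\ul{\Delta_aX}|^2\le\frac2{N^2}\|X\|_2^2\,.
\end{equation}

\section{Proof of Theorems \ref{thm:1} and \ref{thm:2}}

Put $R(z):=\im G(z)$. For an observable $b$, define $\g(z)=(g(z),\tilde g(z))\in\R^2$ by
\[
\ul{G(z)b}=g(z)\,\ul{G(z)}+\tilde g(z)\,.
\]
Then $\g$ is linear in $b$, $g=\ul{Rb}/\ul R$, and $\langle b\rangle_E=g(E+\ii N^{-1/2})$. At good times, $|\g|\le C\|b\|_2$ on $\mathbf S$. A subscript on $\g$ or $g$ indicates the time.

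We treat three cases in parallel. Each is specified by a space $\mathcal B$ of observables, a probability measure $\nu$ on $[0,h]$, and a control parameter $\Psi=\Psi(\eta)$:
\begin{center}
\begin{tabular}{llll}
&$\mathcal B$&$\nu$&$\Psi$\\\hline
(a)&all observables&point mass at $0$&$(N\eta)^{-1/2}$\\
(b)&all observables&uniform on $N^{-1}\mathbb Z\cap[0,h]$&$N^{-1/2}$\\
(c)&a line determined by $A_0$&point mass at $0$&$N^{-1/2}$
\end{tabular}
\end{center}
Cases (b) and (c) lead to Theorems \ref{thm:1} and \ref{thm:2}. Case (a) controls the random error terms produced by the flow. For an expression $Z$ that depends on $b$ and on some spectral parameters, put
\[
\tn Z^2:=\sup_{b\in\mathcal B,\,\|b\|_2=1}\int|Z|^2\,\nu(\dd x)\,,
\]
where \emph{all spectral parameters in $Z$ are shifted by $x$}. If $Z$ is a matrix, we read $|Z|$ as $\|Z\|_2$. When $Z$ is linear in $b$, this is an operator norm. We also put
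\[
\Theta=\Theta(\eta):=1+\Psi(\eta)/\sqrt\eta\,.
\]
Both $\Psi$ and $\Theta$ are nonincreasing. On $\mathbf S$ we have $\Theta/\sqrt N\le N^{-1/2}+\delta\Psi\le2\Psi$.

The proof is an iteration with $O(\ell/\log\ell)$ steps, over shrinking ranges of times and spectral parameters. For $j=O(\ell/\log\ell)$, let $t_j:=(j+1)h<\delta$ and
\begin{align*}
\mathbf D_j&:=\{E+\ii\eta:|E|\le2-\tau/2-2j\ell^{-2},\ 4^jN^{-1+\epsilon}\le\eta\le1/2\}\,,\\
\mathbf D_j'&:=\{E+\ii\eta:|E|\le2-\tau/2-(2j+1)\ell^{-2},\ 4^{j+1}N^{-1+\epsilon}\le\eta\le2h\}\,.
\end{align*}
Note that $4^j=N^{o(1)}$. We say that $\mathrm H_j(K)$ holds at a given time if, in all three cases, and for all $z,w\in\mathbf D_j$ with $\eta:=\min(\im z,\im w)$,
\begin{align}
\tn{\g(z)-\g(w)}&\le\sqrt\delta K\big(|z-\bar w|^{1/2}+\Psi(\eta)\big)\,,\label{H1}\\
\tn{R(z)^{1/2}(b-g(z))R(w)^{1/2}}&\le K\Theta(\eta)\qquad\text{if }\im z=\im w\,.\label{H2}
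\end{align}
We always assume $N^\epsilon\le K\le N$, so that $K$ exceeds any fixed power of $1/h$. Let $\Omega_j(K)$ be the event that all times in $[h,\delta]$ are good and that $\mathrm H_j(K)$ holds at all times in $[t_j,\delta]$.

\begin{proposition}\label{prop:1}
There is $J=O(\ell/\log\ell)$ such that $\Omega_J(N^\epsilon)$ holds with high probability.
\end{proposition}

The exponent $1/2$ in \eqref{H1} is too small to compare the scales $N^{-1}$ and $N^{-1/2}$ at the required accuracy. The next result improves it.

\begin{proposition}\label{prop:2}
There is $J'=O(\ell/\log\ell)$, $J'\ge J$, with the following property. In cases (b) and (c), for each fixed $n\ge1$ and all $z,w\in\mathbf D_{J'}$,
\[
\big(\E\,\tn{\g_\delta(z)-\g_\delta(w)}^n\big)^{1/n}\le N^{4\epsilon}\big(|z-\bar w|^{1-\epsilon}+N^{-1/2}\big)\,.
\]
\end{proposition}

\subsection{Estimates at a fixed time}

Let $z,w\in\mathbf D_j'$ with $\im z\asymp\im w$, and let $\eta$ be the smaller imaginary part. Let $G_1:=G(z)$, and let $G_2$ be $G(w)$ or $G(\bar w)$. Let $c$ be a real linear functional of $b$ with $|c|\le C\|b\|_2$; it may depend on the shift $x$. Put
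\begin{gather*}
b^\circ:=b-c\,,\qquad V:=G_1b^\circ G_2\,,\qquad W_1:=1+|G_1|\,,\qquad W_2:=1+|G_2|\,,\\
M:=\|W_1^{1/2}b^\circ W_2^{1/2}\|_2\,,\qquad P_k:=|W_2^{1/2}b^\circ G_1e_k|^2+|W_1^{1/2}b^\circ G_2e_k|^2\,.
\end{gather*}
Let $b_i:=\sqrt Ne_ie_i^*$ be the standard orthonormal basis of the space of observables.

\begin{lemma}\label{lem:fixed}
The following hold at a good time.
\begin{enumerate}
\item[(i)] For every $b$,
\begin{equation}\label{P}
|V_{kl}|^2\lesssim P_k\lesssim NM^2\,,\qquad\frac1N\sum_kP_k\le\frac{CM^2}\eta\,,\qquad\|V\|_2\le\frac{CM}\eta\,.
\end{equation}
\item[(ii)] In cases (a) and (b), for any matrices $Z(x)$,
\begin{equation}\label{bessel}
\frac r{q^2}\sum_a\sum_i\Big|\int\ul{\Delta_aZb_i^\circ G_1}\,\dd\nu\Big|^2\lesssim\frac{\Psi^2}h\int\|Z\|_2^2\,\dd\nu\,.
\end{equation}
The same holds with $G_2$ in place of $G_1$.
\item[(iii)] If $\mathrm H_j(K)$ holds and $\tn{c-g(z)}\le\sqrt\delta K\Theta\sqrt\eta$, then
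\begin{equation}\label{MV}
\tn M\lesssim K\Theta\,,\qquad\tn{\ul V}\le C\sqrt\delta K\Theta/\sqrt\eta\,.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $n\in\mathbb Z$, put $z^{(n)}:=\re z+n\eta+\ii\eta$, and define $w^{(n)}$ likewise. By the spectral theorem,
\begin{equation}\label{W}
W_1\le C\ell^2+C\sum_{|n|\eta\le\ell^{-2}}\frac{R(z^{(n)})}{|n|+1}\,,
\end{equation}
and similarly for $W_2$.

(i) By \eqref{W}, $|W_1^{-1/2}G_1e_k|^2\le(W_1)_{kk}\lesssim1$, and the same holds for $W_2$. Moreover $\|W_1\|,\|W_2\|\le2/\eta$ and $\|W_1^{1/2}b^\circ W_2^{1/2}\|\le\sqrt NM$. Together with the Cauchy-Schwarz inequality, these bounds give \eqref{P}.

(ii) Let $\kappa:=\sup_{y\in\R}\int(|x-y|+\eta)^{-1}\nu(\dd x)$. In both cases, $\kappa\lesssim N\Psi^2/h$. By the resolvent identity,
\[
|\langle G(z+x)e_i,G(z+x')e_i\rangle|\le\frac C{|x-x'|+\eta}\,.
\]
Schur's test therefore gives
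\[
\sum_i\Big\|\int Zb_iG_1\,\dd\nu\Big\|_2^2\le C\kappa\sum_i\int|Ze_i|^2\,\dd\nu=CN\kappa\int\|Z\|_2^2\,\dd\nu\,.
\]
Let $c_i$ be the value of $c$ at $b_i$, so that $\sum_ic_i^2\le C$. By Cauchy-Schwarz in the eigenbasis,
\[
\sum_i\Big\|\int c_iZG_1\,\dd\nu\Big\|_2^2\le C\Big\|\int|G_1|^2\dd\nu\Big\|\int\|Z\|_2^2\,\dd\nu\le\frac{C\kappa}\eta\int\|Z\|_2^2\,\dd\nu\,.
\]
Since $1/\eta\le N$, the claim follows from \eqref{iso}.

(iii) We have $\ul{W_1W_2}\lesssim1/\eta$ and $|\ul{G_1G_2}|\le C/\eta$, so it suffices to treat $c=g(z)$. Insert \eqref{W} into $M^2=\ul{W_1b^\circ W_2b^\circ}$. The terms that contain the constant $C\ell^2$ are $\lesssim\|b\|_2^2$, because $b^\circ$ is diagonal. In the other terms, write $b^\circ=(b-g(z^{(n)}))+(g(z^{(n)})-g(z))$. By \eqref{H2}, the first summand contributes $\lesssim K^2\Theta^2$. For the second summand, \eqref{H1} gives
\[
\tn{g(z^{(n)})-g(z)}^2\le CK^2(|n|+1)\eta\Theta^2\,.
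\]
We also have $\ul{R(z^{(n)})R(w^{(n')})}\le C\eta\,|z^{(n)}-\overline{w^{(n')}}|^{-2}$, uniformly in the shift, and the sum of this bound over $n$ is $O(1/\eta)$. So the second summand contributes at most $CK^2\Theta^2\sum_{n'}(|n'|+1)^{-1}\lesssim K^2\Theta^2$.

To bound $\ul V$, consider the holomorphic function
\[
y(\zeta):=\ul{G(\zeta)b^\circ}-\tilde g(z)=(g(\zeta)-g(z))\ul{G(\zeta)}+\tilde g(\zeta)-\tilde g(z)\,,
\]
which vanishes at $z$. By the resolvent identity, $|\ul V|$ equals $|y(w)|/|z-w|$ or $|y(w)|/|z-\bar w|$. If $|z-w|\ge\im z/4$, then $|z-w|\asymp|z-\bar w|\ge\eta$, and we apply \eqref{H1} directly. Otherwise Cauchy's formula gives
\begin{equation}\label{cauchy}
\tn{\ul V}\le\frac C{\eta^2}\oint_{|\zeta-z|=\im z/2}\tn{\g(\zeta)-\g(z)}\,|\dd\zeta|\,,
\end{equation}
and we again apply \eqref{H1}.
\end{proof}

\subsection{Evolution of the microcanonical average}

Fix $t\in[t_{j+1},\delta]$ and $z\in\mathbf D_{j+1}$ with $\im z\le h$. Let $v:=m(\zeta)$ for some $\zeta\in\mathbf S$ with $|\zeta-z|\le h$. For $s\in[t-h,t]$, define the approximate characteristic
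\[
z_s:=z+(t-s)v\in\mathbf D_j'\,,\qquad\eta_s:=\im z+t-s\asymp\im z_s\,.
\]
We have $m(z_s+x)=v+O(h)$ for all $x\in[0,h]$. In this subsection, $V_s$ and $M$ are evaluated at time $s$ with $G_1=G_2=G_s(z_s)$ and $c=g_s(z_s)$.

\begin{lemma}\label{lem:flow}
Fix $s'\in[t-h,t]$ and let $\Psi=\Psi(\eta_{s'})$. There are random linear maps $\mathcal Y_s:\mathcal B\to L^2(\nu;\R^2)$, $s\in[t-h,s']$, with
\[
\E[\mathcal Y_s\,|\,A_0,A_{s'}]=0\,,\qquad\tn{\mathcal Y_s}\le N^C\,,
\]
such that the following holds on $\Omega_j(K)$, outside an event of probability $2e^{-\ell^2}$. For all $s\in[t-h,s']$,
\begin{equation}\label{dec}
\g_{s'}(z_{s'})-\g_s(z_s)=\int_s^{s'}\re\ul{V_u\phi_u}\,\dd u+\mathcal X_s+\mathcal Y_s\,.
\end{equation}
Here $\phi_u=\phi_u(x)$ is a pair of complex diagonal matrices with entries $O(\delta)$, which does not depend on $b$, and
\begin{equation}\label{XY}
\tn{\mathcal X_s}\lesssim\eta_s+K\big(\delta\Psi+N^{-1/2}\big)\,,\qquad\tn{\mathcal Y_s}\lesssim\delta K\big(\sqrt{\eta_s}+\Psi\big)\,.
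\end{equation}
In particular,
\begin{equation}\label{inc}
\tn{\g_{s'}(z_{s'})-\g_s(z_s)}\lesssim\delta K\big(\sqrt{\eta_s}+\Psi\big)\,.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: splitting a jump.} For $\im y>0$, the coordinates of $\zeta\in\mathbb C$ in the real basis $(y,1)$ are $\re(\chi(y)\zeta)$, where $\chi(y):=(-\ii,\ii\bar y)/\im y$. The definition of $\g$ makes sense for any matrix $G$ with $\im\ul G>0$. For two such matrices $G$ and $G^\sharp$ it gives the exact identity
\begin{equation}\label{exact}
\g^\sharp-\g=\re\Big(\chi(\ul{G^\sharp})\,\ul{(G^\sharp-G)(b-g)}\Big)\,.
\end{equation}
Write $\chi:=\chi(\ul G)$. By \eqref{exact},
\begin{equation}\label{dz}
\dd\g=\re(\chi\,\ul V\,\dd z)\quad\text{when the graph is fixed.}
\end{equation}

Suppose that $a=\{k,l\}$, $k\ne l$, is inserted at a good time. Let $\Gamma$, $\mathsf T$ and $\mathsf J$ be the $a\times a$ blocks of $G$, $T_a$ and $\Delta_a$. By \eqref{T}, the columns $k,l$ of $G'$ are obtained from those of $G$ by right multiplication with $\mathsf S:=1-\mathsf T\Gamma=1+O(1/q)$. Hence the symmetric matrix $\mathsf T$ can be written uniquely as $\gamma_a\mathsf J-\mathsf S\mathsf D_a\mathsf S^{\top}$, with $\gamma_a\in\mathbb C$ and $\mathsf D_a$ diagonal. Extending $\mathsf D_a$ by zero, we get
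\begin{equation}\label{split}
G'-G=-\gamma_aG\Delta_aG+G'\mathsf D_aG'\,.
\end{equation}
The expansion in \eqref{T} shows that
\begin{equation}\label{coef}
q\gamma_a=1+q^{-1}\varphi(\Gamma)\,,\qquad(\mathsf D_a)_{kk},\,(\mathsf D_a)_{ll}=q^{-2}\big(v+O(\delta)\big)\,,
\end{equation}
where $\varphi$ is bounded and Lipschitz on bounded sets, uniformly in $q$. For a loop, \eqref{split} and the first formula in \eqref{coef} hold with $\mathsf D_a=0$.

Put $G^\sharp:=G-\gamma_aG\Delta_aG$. By the Ward identity, $\chi_a:=\chi(\ul{G^\sharp})=\chi+O((qN\eta_u)^{-1})$ at time $u$. We apply \eqref{exact} to $(G,G^\sharp)$ and to $(G',G^\sharp)$, and find that the jump of $\g$ is $X_a+Y_a$, where
\[
X_a:=-\re\big(\chi_a\gamma_a\ul{\Delta_aV}\big)\,,\qquad Y_a:=\re\big(\chi_a\ul{\mathsf D_aV'}\big)\,.
\]
Here $V$ and $V'$ are evaluated before and after the jump, respectively.

We regard $X_a$ as a function of the graph before the jump, and $Y_a$ as a function of the graph after it. We set each of them to zero unless the graph on which it depends is good and satisfies $\mathrm H_j(K)$. This changes nothing on $\Omega_j(K)$. By \eqref{P} and \eqref{MV}, in the estimates below we may use
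\begin{equation}\label{Vkl}
\tn{V_{kl}}\lesssim\sqrt NK\Theta\,,\qquad\tn V\lesssim K\Theta/\eta_u\,,\qquad\Theta=\Theta(\eta_u)\,.
\end{equation}

\emph{Step 2: the backward part.} Let $\mathcal Y_s$ be the sum of the $Y_a$ over the jumps in $(s,s']$, minus $\int_s^{s'}\hat r_u\sum_{a\text{ new}}Y_a\,\dd u$. This is a martingale for the reversed process. Hence it has conditional mean zero given $(A_0,A_{s'})$, and it is polynomially bounded because of the cutoff.

By \eqref{Vkl}, $\tn{Y_a}\lesssim K\Theta/(q^2\sqrt N)$, and the total jump rate is $O(q^2N)$. So Lemma \ref{lem:fr} applies with $\sigma(u)\lesssim K^2\Theta^2/q^2$. Since $\int_s^{s'}\Theta(\eta_u)^2\dd u\lesssim\eta_s+\Psi^2$, this gives the bound on $\mathcal Y_s$ in \eqref{XY}. To have it for all $s$, we apply the lemma once for each dyadic value of $\eta_s$. Its proof leaves ample room for this union bound.

By \eqref{coef} and the count of new edges at each vertex,
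\[
\hat r_u\sum_{a\text{ new}}Y_a=\re\ul{V_u(\chi v+\phi_u)}\,,
\]
with $\phi_u$ as in the statement. By \eqref{dz}, the term $\chi v$ is cancelled by the motion of $z_u$. This proves \eqref{dec}, where $\mathcal X_s$ is the sum of the $X_a$ over the jumps in $(s,s']$.

\emph{Step 3: the drift of the forward part.} We have $\chi_a\gamma_a=\chi/q+O(q^{-2})$ and $\sum_{a\text{ absent}}\Delta_a=\one\one^*-\mathcal A_u$. Therefore
\[
\Big|r\sum_{a\text{ absent}}X_a\Big|\le\frac{Cq}{N^2}|\one^*V\one|+Cr|\ul{A_uV}|+\frac C{N^2}\sum_{k,l}|V_{kl}|\,.
\]
By \eqref{G1}, $|W_1^{-1}G\one|\le C\ell\sqrt N/q$. Also, $\|W_1b^\circ W_1\|\le C\sqrt NM/\eta_u$. Hence the first term is $O(M/(\sqrt N\eta_u))$, and by \eqref{P} so is the third.

The middle term arises from $r\re(\chi\ul{A_uV})$, and $\ul{A_uV}=\ul{Gb^\circ}+(z_u+x)\ul V$. Since $r\le\delta$, we move the multiple of $\ul V$ from $\mathcal X_s$ into $\phi_u$. What remains is $O(\|b\|_2)$. After integration in time, the drift of $\mathcal X_s$ thus obeys the first bound in \eqref{XY}.

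\emph{Step 4: the martingale of the forward part.} By \eqref{Vkl} and \eqref{iso},
\[
\tn{X_a}\lesssim\frac{K\Theta}{q\sqrt N}\lesssim\delta K\Psi\,,\qquad\Big\|r\sum_aX_a^*X_a\Big\|\lesssim\frac{K^2\Theta^2}{N^2\eta_u^2}\lesssim\frac{\delta^2K^2\Psi^2}{\eta_u}\,.
\]
We claim that the last bound also holds for $\|r\sum_aX_aX_a^*\|$. In case (c) this is automatic, since $\dim\mathcal B=1$.

In cases (a) and (b) we use \eqref{bessel}, for which we must control the dependence of $\gamma_a$ on $x$. By \eqref{coef} and Lemma \ref{lem:reg}, there is a function $L_a$ on $[0,h]$ with $|L_a|+|L_a'|\le C$ and
\[
|q\chi_a\gamma_a-\chi L_a|\lesssim q^{-1}(N\eta_u)^{-1/2}\,.
\]
It is obtained by inf-convolution of the real and imaginary parts of $\varphi(\Gamma)$ with $C|\cdot|$. By \eqref{Vkl}, the part of $X_a$ that comes from this error has norm $\lesssim K\Theta/(q^2N\sqrt{\eta_u})$. Summing its square over $a$ with weight $r$ gives $\lesssim K^2\Theta^2/(q^2N\eta_u)$, which is within the claimed bound.

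Let $\tilde X_a$ be the remaining part, and let $f\in L^2(\nu;\R^2)$ be a unit vector. Then
\[
r\sum_a\|\tilde X_a^*f\|_2^2\le\frac r{q^2}\sum_a\sum_i\Big|\int(f\cdot\chi)L_a\,\ul{\Delta_aGb_i^\circ G}\,\dd\nu\Big|^2\,.
\]
Write $L_a(x)=L_a(0)+\int_0^h\mathbf 1_{x>y}L_a'(y)\,\dd y$ and use Minkowski's inequality. This reduces the estimate to \eqref{bessel}, with $Z=(f\cdot\chi)G$ or $Z=\mathbf 1_{x>y}(f\cdot\chi)G$. As $\|G\|_2^2\le C/\eta_u$, the result is $\lesssim\Psi^2/(h\eta_u)\le\delta^2K^2\Psi^2/\eta_u$. This proves the claim. By Lemma \ref{lem:fr}, the martingale part of $\mathcal X_s$ is $\lesssim\delta K\Psi$, which completes the proof of \eqref{XY}.

Finally, \eqref{P} gives $|\ul{V\phi_u}|\le C\delta(N^{-1}\sum_k|V_{kk}|^2)^{1/2}\lesssim\delta M/\sqrt{\eta_u}$. Integrating in $u$, and using \eqref{XY} and $N^{-1/2}\le\delta\sqrt{\eta_s}$, we obtain \eqref{inc}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:1}}

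At good times, the left-hand sides of \eqref{H1} and \eqref{H2} are $O(1)$ and $O(\eta^{-1/2})$, respectively. We call these the trivial bounds. They show that $\Omega_0(N)$ holds with high probability.

It therefore suffices to prove that $\Omega_j(K)\setminus\Omega_{j+1}(\ell^{-1/4}K)$ has probability $O(N^{-D})$ for every $D$. At good times, all quantities in \eqref{H1} and \eqref{H2} are $N^C$-Lipschitz in $z$ and $w$. Using a net in $z,w$ and the time grid of Section 2, we may fix $t\ge t_{j+1}$ and $z,w\in\mathbf D_{j+1}$, provided we gain an extra factor $1/2$. We work on $\Omega_j(K)$ and discard events of probability $O(\ell e^{-\ell^2})$.

\medskip
\emph{Improvement of \eqref{H1}.} Let $\rho:=|z-\bar w|$ and $\Psi=\Psi(\eta)$. If $\rho\ge h/\ell$, the trivial bound suffices. Otherwise, run the characteristics from $z$ and $w$ with the same velocity $m(z)$, back to $s:=t-\ell\rho$. By \eqref{inc}, the change of $\g$ along each of them is $\lesssim\delta K(\sqrt\rho+\Psi)$. The segment $[z_s,w_s]$ has length at most $\rho$ and lies at height $\asymp\ell\rho$. By \eqref{dz} and \eqref{MV},
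\[
\tn{\g_s(z_s)-\g_s(w_s)}\le C\rho\,\sqrt\delta K\,\frac{\sqrt{\ell\rho}+\Psi}{\ell\rho}\le C\ell^{-1/2}\sqrt\delta K(\sqrt\rho+\Psi)\,.
\]
Thus \eqref{H1} improves by the factor $C\ell^{-1/2}+\ell^{C'}\sqrt\delta\le\ell^{-1/4}/2$.

\medskip
\emph{Improvement of \eqref{H2}.} By the trivial bound we may assume $\im z=\im w\le h$. Run the characteristics with velocities $m(z)$ and $m(w)$. Divide $[t-h,t]$ into $O(\ell)$ intervals, on each of which $\eta_s$ changes by at most a factor $2$. Let $[s_0,s_1]$ be one of them, and put $\eta:=\eta_{s_1}$ and $\Theta:=\Theta(\eta)$. On this interval we freeze the centring at $c:=g_{s_0}(z_{s_0})$. By \eqref{inc}, applied with $s'=s_1$,
\begin{equation}\label{frozen}
\tn{c-g_s(z_s)}\lesssim\delta K\Theta\sqrt\eta\qquad(s_0\le s\le s_1)\,,
\end{equation}
so \eqref{MV} is available. Consider the quadratic form on $\mathcal B$ given by
\[
\Phi_s(b):=\int\ul{R_s(z_s)b^\circ R_s(w_s)b^\circ}\,\dd\nu\,.
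\]
We claim that
\begin{equation}\label{claim}
\|\Phi_{s_1}-\Phi_{s_0}\|\lesssim\delta K^2\Theta^2\,.
\end{equation}
By \eqref{frozen}, updating the centring at time $s_1$ changes $\|\Phi\|^{1/2}$ by $\lesssim\delta K\Theta$. At time $t-h$, the trivial bound gives $\|\Phi\|\le C/h$. Summing over the intervals, we see that \eqref{claim} improves \eqref{H2} by the factor $\ell^{C'}\sqrt\delta+C/(K\sqrt h)\le\ell^{-1/4}/2$, as required.

It remains to prove \eqref{claim}. The integrand of $\Phi_s$ is a linear combination of the real parts of $F:=\ul{G_1b^\circ G_2b^\circ}$, where $G_1=G_s(z_s)$ and $G_2\in\{G_s(w_s),G_s(\bar w_s)\}$. Let $T_{a,1}$ and $T_{a,2}$ be the matrices in \eqref{T} associated with $G_1$ and $G_2$. When $a$ is inserted, $F$ jumps by
\begin{equation}\label{jumpF}
-\ul{T_{a,1}G_1b^\circ G_2b^\circ G_1}-\ul{T_{a,2}G_2b^\circ G_1b^\circ G_2}+\ul{T_{a,1}VT_{a,2}V^\top}\,.
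\end{equation}

\emph{Drift.} By \eqref{T}, the local law and the bound on the degrees,
\[
-m(z)-r\sum_{a\text{ absent}}T_{a,1}=-\frac qN\one\one^*+rA_s+\Sigma\,,
\]
where $\Sigma_{kk}=O(\delta)$ and $\Sigma_{kl}=O(\delta/N)$ for $k\ne l$. In particular, $\|\Sigma\|=O(\delta)$. The drift of $G_1$ is this matrix multiplied by $G_1$ on both sides. By \eqref{G1} and the identity $GAG=G+zG^2$, it has the form $W_1^{1/2}\Xi W_1^{1/2}$ with $\|\Xi\|\le C\delta/\eta$. The same holds for $G_2$. These two terms contribute $O(\delta M^2/\eta)$ to the drift of $F$.

For $k\ne l$ we have $\Tr\Delta_aV\Delta_aV^\top=2V_{kk}V_{ll}+2V_{kl}V_{lk}$. All degrees are at most $\delta N$, so the last term of \eqref{jumpF} contributes
\[
(\ul V)^2+O\Big(\frac\delta N\sum_k|V_{kk}|^2+\frac{\|V\|_2^2}N\Big)\,.
\]
By \eqref{P} and \eqref{MV}, the drift of $\Phi_s$ has norm $\lesssim\delta K^2\Theta^2/\eta$. This suffices, since $s_1-s_0\le\eta$.

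\emph{Martingale.} As before, we set the jumps to zero whenever the assumptions of Lemma \ref{lem:fixed}(iii) fail just before the jump. Regard the jump of $\Phi_s$ as a symmetric operator on $\mathcal B$, and write it as $D_a'+D_a''$. Here $D_a'$ comes from the first two terms of \eqref{jumpF}, with $T_{a,1}$ and $T_{a,2}$ replaced by $\Delta_a/q$. Define the nonnegative form
\[
Q_a(b):=\frac{\ell^{C'}}{q^2N}\int(P_k+P_l)\,\dd\nu\,.
\]
By Cauchy-Schwarz, \eqref{P} and \eqref{MV},
\[
\pm D_a'\le qQ_a\,,\qquad\pm D_a''\le Q_a\,,\qquad\|Q_a\|\lesssim\frac{K^2\Theta^2}{q^2}\,,\qquad\Big\|r\sum_aQ_a\Big\|\lesssim\frac{K^2\Theta^2}\eta\,.
\]
The jumps therefore have norm $\lesssim K^2\Theta^2/q$. We can write $D_a''=Q_a^{1/2}U Q_a^{1/2}$ with $U$ a symmetric contraction, so $(D_a'')^2\le\|Q_a\|Q_a$. Hence
\[
\Big\|r\sum_a(D_a'')^2\Big\|\lesssim\frac{K^4\Theta^4}{q^2\eta}\,.
\]

The bilinear form of $D_a'$ is built from $q^{-1}\int\ul{\Delta_aV\hat b^\circ G_1}\,\dd\nu$, which is symmetric in $(b,\hat b)$, and from the same expression with $G_1$ and $G_2$ exchanged. In cases (a) and (b), we let $\hat b$ run through the basis $(b_i)$ and apply \eqref{bessel} with $Z=V$ or $Z=V^\top$. This gives
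\[
\Big\|r\sum_a(D_a')^2\Big\|\lesssim\frac{\Psi^2}h\,\tn V^2\lesssim\frac{K^2\Theta^4}{h\eta}\,.
\]
In case (c) we have $\hat b=b$. Since $\|G_1b^\circ G_2b^\circ G_1\|_2\le C\sqrt NM^2/\eta$, \eqref{iso} bounds the same norm by $\lesssim K^4\Theta^4/(N\eta^2)$.

In all cases, Lemma \ref{lem:fr} applies with $B\lesssim\delta K^2\Theta^2$ and $\sigma\lesssim\delta^2K^4\Theta^4/\eta$. This proves \eqref{claim}, and with it Proposition \ref{prop:1}.\qed

\subsection{Proof of Proposition \ref{prop:2}}

Put $K:=N^\epsilon$, and consider case (b) or (c), so that $\Psi=N^{-1/2}$ and $\Theta\le2$. For $j\ge J$, let $\Lambda_j$ be the smallest number such that
\[
\big(\E\,\tn{\g_t(z)-\g_t(w)}^n\big)^{1/n}\le\Lambda_j\big(|z-\bar w|^{1-\epsilon}+N^{-1/2}\big)
\]
for all $t\in[t_j,\delta]$ and $z,w\in\mathbf D_j$. We always have $|\g|\le N^C\|b\|_2$, so the complements of high-probability events are negligible in these moments. The trivial bound gives $\Lambda_J\le N$.

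Let $t\ge t_{j+1}$, $z,w\in\mathbf D_{j+1}$ and $\rho:=|z-\bar w|$. If $\rho\ge h/\ell$, the trivial bound gives the above inequality with the constant $C\ell/h$. Otherwise we again use the common velocity $m(z)$ and put $s:=t-\ell\rho$. Apply Lemma \ref{lem:flow} with $s'=t$ on the event $\Omega_J(K)$.

We now estimate the drift in \eqref{dec} more carefully. Let $\phi$ be the real or imaginary part of a component of $\phi_u(x)$. It is an observable, which depends on the graph and on $x$. Let $g^\phi$ and $M^\phi$ be the quantities $g$ and $M$ associated with it. Case (a) covers all observables at each spectral parameter, so \eqref{MV} gives $M^\phi\lesssim K(1+(\sqrt N\eta_u)^{-1})$. Also, $|g^\phi|\le C\delta$. Writing $\phi=g^\phi+(\phi-g^\phi)$, we get
\[
|\ul{V_u\phi}|\le C\delta|\ul{V_u}|+MM^\phi\,.
\]
By \eqref{cauchy} and the definition of $\Lambda_j$,
\begin{equation}\label{der}
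\big(\E\,\tn{\ul{V_u}}^n\big)^{1/n}\le C(\Lambda_j+1)\,\frac{\eta_u^{1-\epsilon}+N^{-1/2}}{\eta_u}\,.
\end{equation}
Integrating in $u$ and using the bound on $\mathcal X_s$ in \eqref{XY}, we find
\[
\big(\E\,\tn{\g_t(z)-\g_s(z_s)-\mathcal Y_s}^n\big)^{1/n}\lesssim(\delta\Lambda_j+K^2)\big(\rho^{1-\epsilon}+N^{-1/2}\big)\,.
\]
The same holds for $w$, with its own backward martingale $\mathcal Y_s'$. The bound \eqref{der} also holds at time $s$ along the segment $[z_s,w_s]$. Hence, by \eqref{dz},
\[
\big(\E\,\tn{\g_s(z_s)-\g_s(w_s)}^n\big)^{1/n}\le C\ell^{-\epsilon}(\Lambda_j+1)\big(\rho^{1-\epsilon}+N^{-1/2}\big)\,.
\]

Adding these three estimates bounds the operator $\g_t(z)-\g_t(w)-\mathcal Y_s+\mathcal Y_s'$. Its conditional expectation given $(A_0,A_t)$ is $\g_t(z)-\g_t(w)$. By Jensen's inequality we may therefore drop the two backward martingales, whose bound in \eqref{XY} would be too large here. We conclude that
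\[
\Lambda_{j+1}\le\ell^{-\epsilon/2}\Lambda_j+N^{3\epsilon}\,.
\]
After $O(\ell/\log\ell)$ steps we have $\Lambda_j\le N^{4\epsilon}$.\qed

\subsection{From Green functions to eigenvectors}

We work at the final time $\delta$ and put $\eta:=N^{-1+2\epsilon}$. For $\alpha\in\mathcal I$, let $E_\alpha$ be a point of $N^{-1}\mathbb Z$ nearest to $\lambda_\alpha$. By Cauchy's formula, the derivative of $G_{ii}$ at height $N^{-1/2}$ is $O(\sqrt N)$ in the bulk. Hence, with high probability,
\begin{equation}\label{three}
\begin{split}
\mathcal E_{\alpha\beta}(b)={}&\big\langle u_\alpha,(b-g(E_\alpha+\ii\eta))u_\beta\big\rangle\\
&+\delta_{\alpha\beta}\big(g(E_\alpha+\ii\eta)-g(E_\alpha+\ii N^{-1/2})\big)+O\big(\delta_{\alpha\beta}N^{-1/2}\|b\|_2\big)\,.
\end{split}
\end{equation}
By the spectral theorem, for all real $E$, $E'$ and $c$,
\begin{equation}\label{spec}
\sum_{|\lambda_\alpha-E|\le\eta,\ |\lambda_\beta-E'|\le\eta}|\langle u_\alpha,(b-c)u_\beta\rangle|^2\le4N\eta^2\,\big\|R(E+\ii\eta)^{1/2}(b-c)R(E'+\ii\eta)^{1/2}\big\|_2^2\,.
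\end{equation}
By Proposition \ref{prop:2} and Markov's inequality, in cases (b) and (c) we have with high probability
\begin{equation}\label{scales}
\tn{g(E+\ii\eta)-g(E+\ii N^{-1/2})}^2\le N^{-1+11\epsilon}
\end{equation}
for all $E\in N^{-1}\mathbb Z$ with $|E|\le2-3\tau/4$.

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $\|b\|_2=1$. Cover the possible values of $E_\alpha$ by $O(1/h)$ translates of $N^{-1}\mathbb Z\cap[0,h]$. On each translate that contributes to \eqref{main}, apply \eqref{spec} with $E'=E+\omega$, followed by \eqref{H2} in case (b) with $K=N^\epsilon$. The first term of \eqref{three} then contributes at most $CN\eta^2\cdot N\cdot K^2=CN^{6\epsilon}$ to \eqref{main}.

By the local law, each grid point equals $E_\alpha$ for at most $CN\eta$ indices $\alpha$. So by \eqref{scales}, the second term contributes at most $CN\eta\cdot N\cdot N^{-1+11\epsilon}=CN^{13\epsilon}$. The last term contributes $O(1)$. None of the events used depends on $b$ or $\omega$. Since $\epsilon$ is arbitrary, the theorem follows.
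\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{main} with $\omega=0$, the matrix $(u_\alpha(i)^2-\pi_i(\lambda_\alpha))_{\alpha\in\mathcal I,\,i\le N}$ has squared operator norm at most $N^{-1+\epsilon}$. Applying its transpose to $(f(\lambda_\alpha))_{\alpha\in\mathcal I}$ gives (i). For (ii), let $b$ be the indicator of $S$. Then $\|b\|_2^2=|S|/N$, and $\langle b\rangle_{\lambda_\alpha}=(1+O(\delta))|S|/N$ by the local law. Apply Chebyshev's inequality to \eqref{main}, with $\epsilon/2$ in place of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
First let $b'$ be an observable determined by $A_0$, and use case (c) with a line containing $b'$. By \eqref{H2} and \eqref{three}--\eqref{scales}, with high probability
\[
\max_{\alpha,\beta\in\mathcal I}|\mathcal E_{\alpha\beta}(b')|\le N^{-1/2+6\epsilon}\|b'\|_2\,.
\]
The left-hand side is always at most $2\sqrt N\|b'\|_2$. By Cauchy-Schwarz,
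\begin{equation}\label{early}
\E\max_{\alpha,\beta\in\mathcal I}|\mathcal E_{\alpha\beta}(b')|\le2N^{-1/2+6\epsilon}\big(\E\|b'\|_2^2\big)^{1/2}\,.
\end{equation}

Now expand $b=\sum_I\hat b_I\prod_{a\in I}(\mathcal A_a-p)$, where $I$ runs over sets of at most $\ell$ pairs and the $\hat b_I$ are deterministic observables. Define
\[
b':=\sum_I\hat b_I\prod_{a\in I}\frac p{p_0}\big((\mathcal A_0)_a-p_0\big)\,.
\]
Given $A$, the initial graph retains each edge independently with probability $p_0/p$. Hence $\E[b'\,|\,A]=b$. By orthogonality,
\[
\E\|b'\|_2^2\le(1+C\delta)^\ell\,\E\|b\|_2^2\le2\,\E\|b\|_2^2\,.
\]
For fixed $A$, the map $b\mapsto\max_{\alpha,\beta\in\mathcal I}|\mathcal E_{\alpha\beta}(b)|$ is convex. The theorem now follows from Jensen's inequality and \eqref{early}, since $\epsilon$ is arbitrary.
\end{proof}

\end{document}
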